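# The Limits of Learning-Set Selection in Linear Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**: Chen and Suter showed that, to first order in the noise, the error of a learned rank-$r$ subspace is governed by the singular values of the learning set. They left open how to select learning images so that these values are equal. We bound what any selection can achieve when $n$ distinct, unscaled images are taken from a pool of $N$ and the error is averaged over the pool. When $r\to\infty$ and $n-r\gg\sqrt r$, the best possible guarantee on the noise amplification is $(1+o(1))\,r/(n-r)$, rather than $r/n$. We also find the sharp constant for the least singular value in this range. For $n=r$, some pools force an amplification of order at least $\sqrt r$. For a Gaussian pool with $r/N\to\rho\in(0,1)$ this order is attained, and we determine the limiting conditioning of the best square learning set exactly. Consequently, the Goreinov–Tyrtyshnikov–Zamarashkin conjecture holds for such pools with high probability, and is tight for them up to a constant. The worst case over all pools remains undetermined when $n-r=O(\sqrt r)$.

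**Index terms**: Linear subspaces, Learning capacity, Subset selection, Singular values, Tight frames, Random matrices.

## 1. Introduction

### 1.1. The learning set in subspace-based recognition

A subspace recognition system learns $r$ basis images from $n$ noisy images of $m$ pixels. Chen and Suter (2005) derived, to first order, the squared distance of a test image from the learned subspace:

$$(m-r)\sigma_t^2+(m-r)\sigma_l^2\sum_{i=1}^r f_i^2/\lambda_i^2. \tag{1}$$

Here $\sigma_t,\sigma_l$ are the test and learning noise levels, $\lambda_i$ are the singular values of the clean learning set, and $f_i$ are the coordinates of the test image. We call the sum in (1) the *amplification*. Its average over the learning images themselves is $r/n$. Chen and Suter recommend choosing the images so as to equalize the $\lambda_i$, and describe the selection strategy as an open issue.

Suppose that a *pool* of $N$ images spans the subspace, and let their coordinates be the rows of $\mathbf X\in R^{N,r}$. A learning set is a subset $S$ of $n$ rows. Write

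$$\mathbf W=\mathbf X^T\mathbf X,\qquad \mathbf W_S=\mathbf X_S^T\mathbf X_S,\qquad \mathbf Q=\mathbf X\mathbf W^{-1/2}.$$

The amplification of a test image $\mathbf x$ is $\mathbf x^T\mathbf W_S^{-1}\mathbf x$. Its average over the pool, and the contribution of the worst direction, are

$$K(S)=\frac{\operatorname{tr}(\mathbf W\mathbf W_S^{-1})}N=\frac{\|\mathbf Q_S^{+}\|_F^2}N,\qquad \Lambda(S)=\frac{\|\mathbf Q_S^{+}\|_2^2}N. \tag{2}$$

Both are taken to be infinite if $\mathbf W_S$ is singular. They depend only on the column space of $\mathbf X$, so the pool itself may be assumed to have equal singular values. A perfectly equalized learning set with its proportional share of the energy would have $K=r/n$ and $\Lambda=1/n$.

Throughout, $k=n-r$ is the *surplus* and $H=\log\binom Nn$.

### 1.2. Subset selection

**Known guarantees.** Every pool satisfies

$$\min_S K(S)\le\frac rN\cdot\frac{N-r+1}{k+1} \tag{3}$$

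(de Hoog and Mattheij 2007; Avron and Boutsidis 2013). It also satisfies

$$\max_S s_{\min}(\mathbf Q_S)\ge\omega:=\frac{\sqrt{n(N-r)}-\sqrt{r(N-n)}}{N}. \tag{4}$$

This is the restricted invertibility bound of Marcus, Spielman and Srivastava (2022), applied to the orthogonal complement of $\mathbf Q$.

For $n=r$, Goreinov, Tyrtyshnikov and Zamarashkin (1997) proved that some $S$ has $\|\mathbf Q_S^{-1}\|_2^2\le r(N-r)+1$. They conjectured the bound $N$, which says that $\min_S\Lambda(S)\le1$.

**Known lower bounds.** Avron and Boutsidis (2013) point out a gap between the upper and lower spectral bounds when $n=(1+o(1))r$. Kozyrev and Osinsky (2025) report $(N-r+1)/(k+1)$ as the best lower bound on the worst-case ratio $\min_S\|\mathbf X_S^+\|^2/\|\mathbf X^+\|^2$, in both norms.

That value is approached by $r-1$ coordinate vectors together with many short copies of the last one. Such a pool has $\min_SK\le1$, so it does not show that (3) is sharp. For $K$ at $n=r$, the best lower bound we know is of order $\log r$. It comes from the average stretch of spanning trees (Alon *et al.* 1995).

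These gaps suggest three questions. *Can a careful selection recover $r/n$? Can (3) and (4) be improved? How many extra images is the freedom to choose worth?*

We answer them using random pools. Applying a union bound to a random configuration is an old idea (Pełczyński and Szarek 1991). Tail estimates for a single matrix at the relevant scale are due to Szarek (1991), and to Litvak, Tikhomirov and Tomczak-Jaegermann (2019). Those estimates have unspecified constants, and can give orders of magnitude. The main contributions here are the sharp constants and the matching existence theorem for square learning sets.

### 1.3. Paper outline

Section 2 states the results. Section 3 explains what selection gains, and section 4 revisits earlier work. Appendix A.1 collects standard facts, and appendices A.2–A.5 contain the proofs.

## 2. Major results

A *Gaussian pool* is a matrix $\mathbf X$ with independent standard normal entries.

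**Result 1 (*Average amplification*)**: Let $1\le r\le n<N$. Take integers $1\le p\le r$ and $q\ge1$, a real $t>0$, and put $b=q+(p-1)/2$. For a Gaussian pool, with probability at least $1-e^{-t}$, every learning set satisfies

$$K(S)\ge\frac rN\cdot\frac{N-r+b}{k+b}\,\exp\Big(-\frac{H+t}{pq}\Big). \tag{5}$$

In particular, if $H=o(k\min(k,r))$, the ratio of the two sides of (3) tends to one in probability.

The proof, in appendix A.2, bounds the trace below by $p\times p$ minors, whose moments are explicit.

**Result 2 (*Least singular value*)**: Fix $\delta,\eta>0$. There is a constant $C$ such that the following holds for all large $N$ and all $r\le n$ with $r\ge\delta N$ and $N-n\ge\delta N$. For a Gaussian pool, with probability at least $1-(2/e)^N$, every learning set satisfies

$$s_{\min}(\mathbf Q_S)\le(1+\eta)\,\omega+C/\sqrt N. \tag{6}$$

Since $\omega\ge k/N$, the ratio of the two sides of (4) tends to one in probability in this range whenever $k/\sqrt r\to\infty$.

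The proof, in appendix A.3, applies a test vector to a bidiagonal model of $\mathbf Q_S$.

**Result 3 (*The best square learning set*)**: Let $n=r$ and $r/N\to\rho\in(0,1)$. Put $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. For a Gaussian pool,

$$\min_S\Lambda(S)\longrightarrow\frac{\rho(1-\rho)}{2h(\rho)}\quad\text{in probability}. \tag{7}$$

Moreover, for every $\varepsilon>0$, with probability tending to one,

$$\frac1{2\sqrt e}-\varepsilon\ \le\ \frac{\min_SK(S)}{(1-\rho)\sqrt{\rho r/h(\rho)}}\ \le\ \frac1{\sqrt2}+\varepsilon. \tag{8}$$

The sets that achieve (7) are exponentially rare. To find one, we plant a set whose Gram matrix has been shifted by a multiple of the identity. We then show that the fluctuations in the weighted number of such sets are asymptotically explained by $\mathbf W$ alone. The details are in appendix A.4.

Let $K^*(r,n)$ and $\Lambda^*(r,n)$ be the suprema of $\min_SK$ and $\min_S\Lambda$ over all pools of all sizes. These are the best guarantees that any selection strategy can offer.

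**Result 4 (*Limit of selection*)**: If $r\to\infty$ and $(n-r)/\sqrt r\to\infty$, then

$$K^*(r,n)\sim\frac r{n-r},\qquad \Lambda^*(r,n)\sim\frac1{(\sqrt n-\sqrt r)^2}. \tag{9}$$

For all $n\ge r\ge1$, with an absolute constant $c>0$,

$$K^*(r,n)\ge\frac r{37(k+\sqrt r)},\qquad \Lambda^*(r,n)\ge\frac{c\,n}{(k+\sqrt r)^2}. \tag{10}$$

## 3. What selection can gain

In a Gaussian pool, a learning set fixed in advance has

$$E\,K(S)=\frac rN\cdot\frac{N-r-1}{k-1}\qquad(k\ge2),$$

by the formula for the mean of an inverse Wishart matrix. Let $r/N\to\rho\in(0,1)$. If $k\gg\sqrt r$, Result 1 shows that an exhaustive search is asymptotically no better than taking the first $n$ images.

For smaller surplus the search does help. Combine (3), (8) and (5) with $p=q=\lceil\sqrt r\rceil$, and note that adding an image cannot increase $K$. For any $r\le n<N$, with probability tending to one,

$$\min_SK(S)\asymp\frac r{k+\sqrt r},$$

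with constants depending on $\rho$. For these pools, the freedom to choose is worth on the order of $\sqrt r$ extra images.

Table 1: The constants in (7) and (8), rounded.

| $\rho$ | limit of $\min\Lambda$ | bounds on $\min K/\sqrt r$ |
|---|---|---|
| 0.10 | 0.138 | 0.151 to 0.353 |
| 0.25 | 0.167 | 0.152 to 0.354 |
| 0.50 | 0.180 | 0.129 to 0.300 |

## 4. A re-examination of some existing results

**Equalizing the singular values.** The value $r/n$ suggests that $r$ well-chosen images keep the amplification at one. By (9), the number needed to guarantee this for every pool is $(2+o(1))r$. Even with $2r$ images, the least squared singular value of $\mathbf Q_S$ can only be guaranteed to reach about $(1-1/\sqrt2)^2\approx8.6\%$ of its equalized value.

**Lower bounds for subset selection.** Take $N=2r$ and $\sqrt r\ll k\ll r$. Result 2 raises the spectral lower bound reported by Kozyrev and Osinsky from about $r/k$ to $(4+o(1))r^2/k^2$, which matches (4). At $n=r$, (10) raises the lower bound for $K^*$ from order $\log r$ to order $\sqrt r$. Thus the low-stretch spanning trees of graphs have no analogue for general sets of vectors.

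**The square submatrix conjecture.** The limit in (7) lies in $(0,\,1/(8\log2)]$. A uniformly random subspace of proportional dimension therefore satisfies the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin with high probability. It also comes within a constant factor of equality. If the conjecture holds in general, the second bound in (10) has the correct order for every $n$.

## 5. Conclusion

For large rank and surplus much larger than $\sqrt r$, no selection strategy improves the leading constants of the known guarantees. For Gaussian pools of proportional size, we have also found the correct order below that surplus, and the exact conditioning of the best square set.

We have not determined the worst case for $k=O(\sqrt r)$. In particular, $K^*(r,r)$ is only located between $\sqrt r/37$ and $r$. The results concern the first-order formula (1) and abstract pools, and we make no claim that the hard pools arise from physical lighting.

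## Appendix A.1: Preliminary knowledge

Write $\mathcal W_d(D)$ for the law of $\mathbf Y^T\mathbf Y$, where $\mathbf Y\in R^{D,d}$ is standard Gaussian. For $D\ge d$, its density is proportional to $\det\mathbf G^{(D-d-1)/2}e^{-\operatorname{tr}\mathbf G/2}$.

For a Gaussian pool, $\mathbf Q$ consists of $r$ columns of a Haar orthogonal matrix. We have $s_{\min}(\mathbf Q_S)^2=1-\|\mathbf Q_{S^c}\|_2^2$, and the transpose of a Haar matrix is Haar. Hence the law of $s_{\min}(\mathbf Q_S)$ is unchanged by

$$(r,n)\mapsto(N-n,\,N-r). \tag{11}$$

Besides the Marchenko–Pastur law, Gaussian integration by parts and the Gaussian Poincaré inequality, we use the following facts.

**F1** (Muirhead 1982). If $r\le n$ and $r\le N-n$, then $\mathbf B=\mathbf Q_S^T\mathbf Q_S$ has density proportional to $\det\mathbf B^{(k-1)/2}\det(\mathbf I-\mathbf B)^{(N-n-r-1)/2}$ on $0\prec\mathbf B\prec\mathbf I$.

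**F2** (Edelman and Sutton 2008). Under the same conditions, the singular values of $\mathbf Q_S$ have the law of those of an $r\times r$ upper bidiagonal matrix $\mathbf M$. Its row $j$, for $0\le j<r$, has diagonal entry $\cos\theta_j\sin\phi_j$ and, if $j<r-1$, superdiagonal entry $-\sin\theta_j\cos\phi_{j+1}$. Here $\phi_0=\pi/2$, the other angles are independent in $(0,\pi/2)$, and

$$\cos^2\theta_j\sim\mathrm{Beta}\Big(\frac{n-j}2,\frac{N-n-j}2\Big),\qquad\cos^2\phi_j\sim\mathrm{Beta}\Big(\frac{r-j}2,\frac{N-r+1-j}2\Big).$$

**F3** (Bakry–Émery; see Ledoux 2001). Suppose independent variables have densities $e^{-V_i}$ on intervals, with $V_i''\ge\kappa$. Every 1-Lipschitz function $F$ of them satisfies $P(F>EF+s)\le e^{-\kappa s^2/2}$.

**F4** (see Halko, Martinsson and Tropp 2011). For $\mathbf G\sim\mathcal W_d(D)$ with $D\ge d$,

$$P(\lambda_{\min}(\mathbf G)\le cD)\le\Big(\frac{e\sqrt c\,D}{D-d+1}\Big)^{D-d+1}.$$

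For a standard Gaussian $\mathbf Y$ with $D$ rows and a fixed matrix $\mathbf A$, we have $E\|\mathbf{YA}\|_2\le\sqrt D\|\mathbf A\|_2+\|\mathbf A\|_F$.

## A.2 Average amplification

Fix $S$ and put $\mathbf B=\mathbf Q_S^T\mathbf Q_S$. Let $\mathbf B_j$ be its leading $j\times j$ block, with $\det\mathbf B_0=1$.

Given the first $j-1$ columns of $\mathbf Q$, the next column is uniform on the unit sphere of their orthogonal complement, which has dimension $N-j+1$. The ratio $\det\mathbf B_j/\det\mathbf B_{j-1}$ is the squared length of its projection on the vectors of that complement supported on $S$. These vectors form a subspace of dimension $n-j+1$, almost surely. The ratios are therefore independent, with laws $\mathrm{Beta}\big(\frac{n-j+1}2,\frac{N-n}2\big)$.

The trailing $p\times p$ minor of $\mathbf B^{-1}$ equals $\det\mathbf B_{r-p}/\det\mathbf B$. By symmetry, every principal $p\times p$ minor $\Delta$ of $\mathbf B^{-1}$ satisfies

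$$E\Delta^{-q}=\prod_{i=1}^p\prod_{l=0}^{q-1}\frac{k+i+2l}{N-r+i+2l}\le\Big(\frac{k+b}{N-r+b}\Big)^{pq}. \tag{12}$$

The inequality holds because $x\mapsto\log\frac{k+x}{N-r+x}$ is concave, and the mean of $i+2l$ is $b$.

By Maclaurin's inequality, $(\operatorname{tr}\mathbf B^{-1}/r)^p$ is at least the average of these minors. Convexity of $x^{-q}$ then shows that $E(r/\operatorname{tr}\mathbf B^{-1})^{pq}$ is also bounded by the right side of (12). By Markov's inequality, (5) fails for this $S$ with probability at most $e^{-H-t}$. A union bound proves (5).

For the last assertion, fix $0<\varepsilon<1$ and take

$$p=\lceil\varepsilon\min(k,r)\rceil,\qquad q=\lceil\varepsilon k\rceil,\qquad t=\sqrt{k\min(k,r)}.$$

Then $t\to\infty$, the exponential in (5) tends to one, and $k+b\le(1+2\varepsilon)(k+1)$. Let $\varepsilon\to0$. □

## A.3 Least singular value

The use of a test vector in a bidiagonal model follows Ledoux and Rider (2010).

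The map (11) preserves $\omega$ and the hypotheses, so we may assume $r\le N-n$ and use F2. Choose $0<\varepsilon\le1/4$ with $(1-\varepsilon)^{-1}\le1+\eta$, and put $p=\lfloor\varepsilon\delta N\rfloor\le N/8$. Constants below depend only on $\delta$ and $\eta$.

**Concentration of the angles.** If $\cos^2\theta\sim\mathrm{Beta}(\alpha/2,\beta/2)$ with $\alpha,\beta>1$, then $\theta$ has density $e^{-V}\propto\cos^{\alpha-1}\theta\,\sin^{\beta-1}\theta$. Thus $V''\ge\alpha+\beta-2$, and the mode $\bar\theta$ satisfies $\cos^2\bar\theta=(\alpha-1)/(\alpha+\beta-2)$.

For the angles $\theta_j,\phi_j$ with $1\le j<p$, and large $N$, this gives $V''\ge N/2$. The identity $E[(\theta-\bar\theta)V'(\theta)]=1$ then gives $E(\theta-\bar\theta)^2\le2/N$.

Let $F$ be the Euclidean distance from the vector of these angles to the vector of their modes. Then $EF\le\sqrt{4p/N}\le1$, and F3 gives

$$P(F>3)\le e^{-N}. \tag{13}$$

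**The test vector.** Let $\mathbf v$ have its first $p$ entries equal to one and the others zero. For $1\le j\le p-2$,

$$(\mathbf{Mv})_j=\cos\theta_j\sin\phi_j-\sin\theta_j\cos\phi_{j+1}. \tag{14}$$

Entries $0$ and $p-1$ have modulus at most two, and all later entries vanish. Replacing the angles by their modes changes the vector of entries (14) by at most $4F$ in norm.

At the modes, $\cos^2\bar\theta_j=\frac{n-j}{N-2j}+O(1/N)$, while $\cos^2\bar\phi_j$ and $\cos^2\bar\phi_{j+1}$ both equal $\frac{r-j}{N-2j}+O(1/N)$. These numbers are bounded away from zero and one. So (14) becomes $\omega_j+O(1/N)$, where

$$\omega_j=\frac{k}{\sqrt{(n-j)(N-r-j)}+\sqrt{(r-j)(N-n-j)}}.$$

Note that $\omega_0=\omega$. Each of $n$, $N-r$, $r$ and $N-n$ is at least $\delta N$, so $\omega_j\le\omega/(1-\varepsilon)$. On the event $F\le3$,

$$s_{\min}(\mathbf M)\le\|\mathbf{Mv}\|/\sqrt p\le(1+\eta)\omega+O(N^{-1/2}).$$

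There are at most $2^N$ learning sets, so (13) proves (6). Finally, the Cauchy–Schwarz inequality bounds the denominator of $\omega_0$ by $N$, which gives $\omega\ge k/N$. □

## A.4 The best square learning set

In this appendix $n=r$ and $h=h(\rho)$, so that $H=Nh+o(N)$.

### A.4.1 Lower bounds

In (5), take $q=\lceil\sqrt H\rceil$, $p=2q$ and $t=\sqrt H$. Then $b\sim2\sqrt H$ and the exponential tends to $e^{-1/2}$. This gives the lower bound in (8).

For (7), we claim that

$$P\big(s_{\min}(\mathbf Q_S)^2>x\big)\le(1-x)^{r(N-r)/2},\qquad 0<x<1. \tag{15}$$

By (11), we may assume $r\le N-r$. In the density F1, substitute $\mathbf B=x\mathbf I+(1-x)\mathbf B'$. The Jacobian and the factor involving $\det(\mathbf I-\mathbf B)$ contribute the powers $r(r+1)/2$ and $r(N-2r-1)/2$ of $1-x$. Also $\mathbf B\succeq\mathbf B'$, so $\det\mathbf B^{-1/2}\le\det\mathbf B'^{-1/2}$. This proves (15).

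Take $x=2(1+\varepsilon)h/(N\rho(1-\rho))$. A union bound gives the lower half of (7).

### A.4.2 Shifting a Wishart matrix

For $z>0$, the density of $z\mathbf I+\mathcal W_d(D)$ relative to $\mathcal W_d(D)$ is

$$L_z^{d,D}(\mathbf G)=e^{dz/2}\det(\mathbf I-z\mathbf G^{-1})^{(D-d-1)/2}\,1\{\mathbf G\succ z\mathbf I\}. \tag{16}$$

It has mean one, and it is at most $e^{dz/2}$ when $d<D$. We set $L_z^{0,D}=1$.

**Lemma 1**: *Fix $z,s>0$. Let $D\to\infty$ and $d/D\to\gamma\in[0,1)$, and put $v(\gamma)=\gamma/(2(1-\gamma)^2)$. Under $\mathcal W_d(D)$,*

$$E(L_z^{d,D})^s\longrightarrow\exp\big(s(s-1)z^2v(\gamma)/2\big).$$

*Moreover, $1/L_z^{d,D}$ is bounded in probability.*

**Proof**: Omit the superscripts, and let $\mathcal A=\{\lambda_{\min}(\mathbf G)>cD\}$. By F4, we can fix $c>0$ so small that $e^{sdz/2}P(\mathcal A^c)\to0$. Then $\mathcal A^c$ contributes $o(1)$ to both $EL_z^s$ and $EL_{sz}$.

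On $\mathcal A$, for each fixed $u>0$, expanding the logarithm gives

$$\log L_u=uU-\tfrac12u^2V+O(1/D),$$

where $U=\frac d2-\frac{D-d-1}2\operatorname{tr}\mathbf G^{-1}$ and $V=\frac{D-d-1}2\operatorname{tr}\mathbf G^{-2}$. Consequently, on $\mathcal A$,

$$L_z^s=L_{sz}\exp\big(s(s-1)z^2V/2+O(1/D)\big). \tag{17}$$

The variable $V$ is bounded on $\mathcal A$, and it tends to $v(\gamma)$ in probability. For $\gamma>0$ this follows from the Marchenko–Pastur law, whose second inverse moment is $(1-\gamma)^{-3}$. For $\gamma=0$ it follows from $V\le d/(2c^2D)$ on $\mathcal A$.

The same expansion gives $E[L_{sz}^2;\mathcal A]=O(EL_{2sz})=O(1)$. By Cauchy–Schwarz, we may therefore replace $V$ by $v(\gamma)$ when integrating (17) over $\mathcal A$. Since $EL_{sz}=1$, the limit follows.

For $0<s<1$ and $y>0$, Hölder's inequality gives $EL_z^s\le y^s+P(L_z>y)^{1-s}$. Let $D\to\infty$, then $y\to0$, then $s\to0$. This proves the last assertion. □

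### A.4.3 A planted learning set

Fix $\varepsilon>0$, and choose $z>0$ and $a$ with $\rho z/2<a<h$. Put $L_S=L_z^{r,r}(\mathbf W_S)$. Let $P_S$ be the law of the pool reweighted by $L_S$. Under $P_S$, we have $\mathbf W_S=z\mathbf I+\mathbf G$ with $\mathbf G\sim\mathcal W_r(r)$, and $\mathbf X_{S^c}$ is an independent standard Gaussian matrix.

Let $\mathcal G_S$ be the event

$$L_S\le e^{aN},\qquad K(S)\le(1+\varepsilon)(1-\rho)\sqrt{r/z},\qquad\Lambda(S)\le(1+\varepsilon)(1-\rho)/z.$$

**Lemma 2**: *$P_S(\mathcal G_S)\to1$.*

**Proof**: Under $P_S$,

$$\log L_S=\tfrac12rz+\tfrac12\log\det(\mathbf I+z\mathbf G^{-1}).$$

Expansion in principal minors gives

$$E\det(\mathbf G+z\mathbf I)=r!\sum_{j=0}^r\binom rj\frac{z^j}{j!}\le r!\,e^{2\sqrt{rz}}.$$

Also, $\det\mathbf G$ has the law of a product of independent variables $\chi_1^2,\dots,\chi_r^2$, and $E\log\chi_j^2\ge\log j-2/j$. By Jensen's inequality, the nonnegative variable $\log\det(\mathbf I+z\mathbf G^{-1})$ has mean $O(\sqrt r)$. The first condition follows from Markov's inequality.

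Next write $\mathbf G=\mathbf Y^T\mathbf Y$ with $\mathbf Y\in R^{r,r}$ standard Gaussian. Put $\mathbf R=(\mathbf G+z\mathbf I)^{-1}$ and $\tau=\operatorname{tr}\mathbf R$. Integration by parts in $E\operatorname{tr}(\mathbf{YRY}^T)$ gives

$$r-zE\tau=E\big[z\tau^2-\tau+z\operatorname{tr}\mathbf R^2\big].$$

Thus $z(E\tau)^2\le r+E\tau$, and so $E\tau\le\sqrt{r/z}+1/z$. The Poincaré inequality gives

$$\operatorname{Var}\tau\le4E\operatorname{tr}(\mathbf{GR}^4)\le4E\tau/z^2=O(\sqrt r).$$

Hence $\tau\le(1+o(1))\sqrt{r/z}$ with probability tending to one.

By (2),

$$NK(S)=r+\|\mathbf X_{S^c}\mathbf R^{1/2}\|_F^2,\qquad N\Lambda(S)=1+\|\mathbf X_{S^c}\mathbf R^{1/2}\|_2^2.$$

Given $\mathbf R$, the squared Frobenius norm has mean $(N-r)\tau$ and variance at most $2N\tau/z$. By F4, the spectral norm has mean at most $\sqrt{(N-r)/z}+\sqrt\tau$, and it is $z^{-1/2}$-Lipschitz in $\mathbf X_{S^c}$. Chebyshev's inequality and F3 give the other two conditions. □

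### A.4.4 The second moment

We use variance conditioning in the manner of Robinson and Wormald (1994). Here the conditioning variable is $\mathbf W$. Define

$$Z=\binom Nr^{-1}\sum_SL_S\,1_{\mathcal G_S},\qquad Y=L_z^{r,N}(\mathbf W).$$

By Lemma 2, $EZ\to1$. It suffices to prove that $P(Z>0)\to1$.

**Conditioning on the pool's Gram matrix.** Under $P_S$, the matrix $\mathbf W$ has law $z\mathbf I+\mathcal W_r(N)$. Therefore $E[L_S\mid\mathbf W]=Y$ under the original law. So $Y':=E[Z\mid\mathbf W]$ satisfies $0\le Y'\le Y$ and $E(Y-Y')\to0$.

By Lemma 1, $EY^2\to e^{z^2v(\rho)}$ and $EY^3$ is bounded. Hence

$$E[(Y-Y')Y]\le\big(E(Y-Y')\,EY^3\big)^{1/2}\to0,$$

and so

$$E[ZY]\to e^{z^2v(\rho)}. \tag{18}$$

**Conditioning on an overlap.** Let $J=S\cap S'$ have $j<r$ elements. The function (16) depends only on eigenvalues, so $L_S=L_z^{r,r}(\mathbf X_S\mathbf X_S^T)$. Under $P_S$, the matrix $\mathbf X_S\mathbf X_S^T$ therefore has law $z\mathbf I+\mathcal W_r(r)$. Its block $\mathbf X_J\mathbf X_J^T$ has law $z\mathbf I+\mathcal W_j(r)$.

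By invariance under right multiplication by orthogonal matrices, $E[L_S\mid\mathbf X_J]$ depends only on this block. It must then equal $L_z^{j,r}(\mathbf X_J\mathbf X_J^T)$. Since $L_S$ and $L_{S'}$ are independent given $\mathbf X_J$,

$$E[L_SL_{S'}]=E(L_z^{j,r})^2\le e^{rz/2}.$$

Let $\pi_j=\binom rj\binom{N-r}{r-j}/\binom Nr$ be the law of the overlap of two uniform learning sets. For $S=S'$, use the first condition in $\mathcal G_S$. We obtain

$$EZ^2\le\sum_{j<r}\pi_jE(L_z^{j,r})^2+\pi_re^{aN}. \tag{19}$$

Choose $0<\delta<\min(\frac12,1-\rho)$ with $a+2h(\delta)<h$. At most $Ne^{2Nh(\delta)}$ sets meet a given one in at least $(1-\delta)r$ elements. These overlaps contribute at most $Ne^{N(a+2h(\delta))-H}\to0$ to (19).

For $j\le(1-\delta)r$, the moments $E(L_z^{j,r})^2$ are uniformly bounded, by Lemma 1 applied along subsequences. Under $\pi$, the ratio $j/r$ tends to $\rho$ in probability. Lemma 1 therefore gives

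$$\limsup EZ^2\le e^{z^2v(\rho)}. \tag{20}$$

This is also the limit of $EY^2$, because the typical overlap ratio $j/r$ and the pool ratio $r/N$ have the same limit.

By (18) and (20), $E(Z-Y)^2\to0$. Since $1/Y$ is bounded in probability, $P(Z>0)\to1$. So some $\mathcal G_S$ occurs with probability tending to one. Letting $z\uparrow2h/\rho$ and $\varepsilon\downarrow0$ proves the upper bounds in (7) and (8). □

## A.5 Limit of selection

**Proof of (9).** By (3), $K^*\le r/(k+1)$. Since $\omega\ge(\sqrt n-\sqrt r)/\sqrt N$, (4) gives $\Lambda^*\le(\sqrt n-\sqrt r)^{-2}$.

For the lower bounds, fix an integer $L\ge2$ and take $N=Ln$. Then $H\le n\log(eL)=o(k\min(k,r))$. Result 1 gives $K^*\ge(1-1/L-o(1))\,r/k$, and $L$ is arbitrary.

For $\Lambda^*$, pass to a subsequence on which $n/r$ has a finite or infinite limit. If $n/r\to\infty$, use $\Lambda\ge K/r$ and $k\sim(\sqrt n-\sqrt r)^2$. Otherwise Result 2 applies, and

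$$\Lambda^*\ge\frac{1-o(1)}{N\omega^2}\ge\frac{1-1/L-o(1)}{(\sqrt n-\sqrt r)^2}.$$

Again let $L\to\infty$.

**Proof of (10).** In (5), take $N=2n$, $p=\lceil\sqrt r\rceil$, $q=\lceil n/\sqrt r\rceil$ and $t=n/2$. Then $H+t\le2n\le2pq$ and $k+b\le\frac52(k+\sqrt r)$. This gives the first bound, because $5e^2<37$.

Suppose the second bound fails, so that $\Lambda^*(k+\sqrt r)^2/n\to0$ along some sequence. The first bound and $\Lambda\ge K/r$ force $(k+\sqrt r)/n\to0$. Hence $r\to\infty$ and $n\sim r$.

Result 2, with $N=2n$, now supplies a pool in which every $S$ has $s_{\min}(\mathbf Q_S)=O((k+\sqrt r)/n)$. For that pool, $\min_S\Lambda(S)$ is at least a constant times $n/(k+\sqrt r)^2$, a contradiction. □

## References

Alon, N., R. M. Karp, D. Peleg and D. West (1995). "A graph-theoretic game and its application to the k-server problem." *SIAM J. Computing* 24: 78–100.

Avron, H. and C. Boutsidis (2013). "Faster subset selection for matrices and applications." *SIAM J. Matrix Analysis and Applications* 34: 1464–1499.

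Chen, P. and D. Suter (2005). *An analysis of linear subspace approaches for computer vision and pattern recognition.* Report MECSE-9-2005, Monash University. Journal version: *Int'l J. Computer Vision* 68 (2006): 83–106.

de Hoog, F. R. and R. M. M. Mattheij (2007). "Subset selection for matrices." *Linear Algebra and its Applications* 422: 349–359.

Edelman, A. and B. D. Sutton (2008). "The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems." *Foundations of Computational Mathematics* 8: 259–285.

Goreinov, S. A., E. E. Tyrtyshnikov and N. L. Zamarashkin (1997). "A theory of pseudoskeleton approximations." *Linear Algebra and its Applications* 261: 1–21.

Halko, N., P. G. Martinsson and J. A. Tropp (2011). "Finding structure with randomness." *SIAM Review* 53: 217–288.

Kozyrev, I. and A. Osinsky (2025). "Subset selection for matrices in spectral norm." arXiv:2507.20435.

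Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Ledoux, M. and B. Rider (2010). "Small deviations for beta ensembles." *Electronic J. Probability* 15: 1319–1343.

Litvak, A. E., K. Tikhomirov and N. Tomczak-Jaegermann (2019). "Small ball probability for the condition number of random matrices." arXiv:1901.08655.

Marcus, A. W., D. A. Spielman and N. Srivastava (2022). "Interlacing families III: Sharper restricted invertibility estimates." *Israel J. Mathematics* 247: 519–546.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

Pełczyński, A. and S. J. Szarek (1991). "On parallelepipeds of minimal volume containing a convex symmetric body in $R^n$." *Math. Proc. Cambridge Philosophical Society* 109: 125–148.

Robinson, R. W. and N. C. Wormald (1994). "Almost all regular graphs are Hamiltonian." *Random Structures and Algorithms* 5: 363–374.

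Szarek, S. J. (1991). "Condition numbers of random matrices." *J. Complexity* 7: 131–149.
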